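# Under Uncertainty, Occam's Razor Recovers the Preferences of Boundedly Optimal Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior reflects both what a person wants and what they are able to do. When their limitations are unknown, the two cannot in general be separated, even by favoring simple explanations. We show that simplicity does separate them if people do as well as their limitations allow and their behavior responds to their preferences, a property that uncertainty supplies. In our model, each person maximizes a linear reward, drawn independently from a smooth distribution, over an arbitrary unknown class of policies in an arbitrary sequential environment. We prove that any $L$-bit account of these limitations that fits the observed behavior is right about the preferences of all but $O(L)$ people. This holds however large the population is, and whether or not the account is true. An exactly fitting account with $k$ real parameters is wrong about at most $k$ people. For a single person, almost every reward is identifiable against all computable limitations at once. We also give matching lower bounds. One person in one task can require exponentially many observations in $L$, whereas $O(L)$ people or tasks make polynomially many enough.

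## 1 Introduction

To infer preferences from behavior, one needs a model of how preferences produce behavior. Inverse reinforcement learning (IRL) usually takes that model as given [4]. But people overlook evidence, forget, and rely on simple rules, and an observer rarely knows how. Armstrong and Mindermann [2] showed that the model cannot simply be learned along with the reward. Every reward is compatible with every behavior under some planner, and degenerate explanations are among the simplest. They asked what minimal normative assumptions would make the problem solvable.

Laidlaw and Russell [1] made progress in inverse decision theory (IDT), where a person makes binary decisions under uncertainty. They modeled a suboptimal person as optimal within an unknown hypothesis class, and they recovered the person's loss function. Their theorem requires *MD-smoothness*, under which any candidate class that can imitate the person must also imitate the true class at every other loss function. This largely assumes that the candidate explanations do not conflict, and they showed that identification can fail without it.

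We show that no condition relating the candidate explanations is needed. Suppose an explanation says that a doctor is eager to treat but unable to detect more heart attacks, when the doctor is in fact able but cautious. Under uncertainty, a slightly less cautious doctor with the same abilities would do something that this explanation declares impossible. The false explanation therefore fits only if the doctor's preferences happen to lie on the edge of what it allows. Each such coincidence has to be written into the explanation, which makes it longer.

Our main technical result (Lemma 4.1) makes this quantitative for arbitrary policy classes: *an explanation is far more likely to be outperformed by a person than to fit them with the wrong preferences.* For $d$-dimensional rewards the bound loses only a factor of $d$, which is optimal. It yields an Occam bound for preferences (Theorem 4.2) and the other results in Table 1.

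| Candidate limitations | Observed | Guarantee |
|---|---|---|
| Any countable family | One person, exactly | Almost every reward is identified (Corollary 4.4) |
| $k$ real parameters | Any population, exactly | At most $k$ people are misread (Theorem 4.3) |
| $L$ bits | Any population, polynomially many episodes each | $O(L)$ people are misread (Theorem 4.5) |
| $L$ bits | One person, $O(L)$ tasks with random stakes | Every reward with positive weights is learned (Corollary 4.6) |
| $N$ classes in binary IDT | One person, one task | Sample complexity $\Theta(N/\epsilon^2)$ (Theorems 4.7 and 4.8) |

*Table 1: Results for boundedly optimal, responsive people (Definitions 3.1 and 3.2).*

## 2 Related Work

The closest results are [1] and [2]. Compared with [1], we remove MD-smoothness, monotonicity and finite VC-dimension, and we allow sequential decisions and many reward parameters. In exchange, either the preferences or the stakes must be random, whereas their guarantee is pointwise. Section 5.2 explains why our results are consistent with [2]. Our normative assumption is the bounded optimality of Russell and Subramanian [3]. The related idea of resource rationality is mentioned in [2] as a possible source of priors.

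Other work infers specific biases [5], learns the planner empirically [6], or studies the damage done by a wrong behavioral model or choice set [7, 8]. Recent guarantees assume a known regularizer [12], declared bounds on each demonstrator's suboptimality [9, 10], or a no-regret or Boltzmann-rational learner [11]. We know of no earlier guarantee of reward recovery against an unrestricted countable family of limitations.

Reading preferences from the slope of a frontier is classical in economics [13]. Chan, Gentzkow and Yu [14] use it to separate physicians' skill from their preferences in a parametric model. Lindner et al. [15] learn shared constraints from demonstrators with different unknown rewards. For a fixed class, our estimator minimizes the suboptimality loss of inverse optimization [16].

Our proofs borrow several ideas. The union bound over descriptions is that of Blumer et al. [17]. Their theorem certifies predictions of an observed label, while ours concerns a quantity that is never observed. That two convex functions have equal gradients almost everywhere on the set where they agree is standard; see [18] for related arguments. Bounding differences of gradients by integration by parts appears in [19, 20]. Lemma 4.1 differs in that it needs no global closeness, handles approximate maximizers, and compares the probability of error with the probability of refutation. Lemma 3.3(b) combines Gaussian integration by parts with a first-order condition like that of [21].

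## 3 Problem Formulation

A policy $\pi$ induces a distribution over episodes. We assume nothing else about the environment, which may be sequential and partially observable. An episode has features $(\phi_0,\phi)\in\mathbb R\times\mathbb R^d$, and a person with preferences $\theta$ assigns it the reward
$$R_\theta=\phi_0+\theta\cdot\phi\in[0,1],\qquad\theta\in\Theta .$$
Here $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. Fixing the weight of $\phi_0$ removes the ambiguity of scale. Weights in a simplex are a special case.

The *profile* of $\pi$ is the affine function $\ell_\pi(z)=\mathbb E_\pi R_z$ on $\Theta$. The learner sees the features of $m$ independent episodes and forms the empirical profile $\hat\ell$. If the environment is known, hidden features may be replaced by their conditional expectations given the observed history.

**Definition 3.1 (Bounded optimality).** The *frontier* of a nonempty policy class $\Pi$ is $J(z)=\sup_{\pi\in\Pi}\ell_\pi(z)$. A person with class $\Pi$ and preferences $\theta$ is *boundedly optimal* if they use a policy in $\Pi$ whose profile $\ell_\theta$ satisfies $\ell_\theta(\theta)=J(\theta)$.

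The class can express limited attention, memory, computation or precision, and its best policy may be arbitrarily far from optimal. Profiles have uniformly bounded slopes, so $J$ is convex and Lipschitz. For almost every $\theta$, $\ell_\theta$ is its unique tangent plane, so tie-breaking plays no role.

As a running example we use the binary setting of [1]. A doctor sees $X$ and makes a decision $h(X)\in\{0,1\}$ about a condition $Y\in\{0,1\}$. A false positive costs $c$ and a false negative costs $1-c$. Then $\theta=c\in[0,1]$, and the reward is one minus the cost. We call $\mathcal H$ a *threshold class* if there is a measurable function $q_{\mathcal H}$ such that its optimal rules for $c$ equal 1 where $q_{\mathcal H}>c$ and 0 where $q_{\mathcal H}<c$. The monotone classes of [1] have this form, with $q_{\mathcal H}$ their induced posterior probability.

**Definition 3.2 (Responsiveness).** A person is *$p$-responsive* at $\theta$ if
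$$J(z)\ge\ell_\theta(z)+\tfrac p2|z-\theta|^2\qquad\text{for all }z\in\Theta .$$
They are *responsive* if this holds for some $p>0$.

That is, someone with the same limitations and different preferences would lose by copying this person. The condition involves only the true class. It generalizes the density condition of [1].

**Lemma 3.3 (Uncertainty gives responsiveness).**

*(a) For a threshold class, if $q_{\mathcal H}(X)$ has density at least $p$ on $[0,1]$, the person is $p$-responsive at every $c\in(0,1)$.*

*(b) Consider a finite-horizon environment whose observations carry additive independent standard Gaussian noise $\xi=(\xi_t)_t$, and whose features depend only on states and actions. Suppose $\Pi$ is closed under adding fixed offsets $(b_t)_t$ to a policy's observations. If the person's policy has $|\mathbb E[\xi\phi^\top]v|^2\ge p|v|^2$ for all $v\in\mathbb R^d$, the person is $p$-responsive.*

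All proofs are in Appendix A.

We observe people $i=1,\dots,n$, each boundedly optimal in their own environment and class $\Pi_i$. The classes are fixed first. The preferences $\theta_i$ are then drawn independently from densities on $\Theta$ whose logarithms are $\Lambda$-Lipschitz. The learner need not know these densities. We write
$$D=d+\Lambda\operatorname{diam}\Theta ,$$
so that $D=d$ for uniform preferences.

**Definition 3.4 (Explanations and readings).** An *explanation* $M$ assigns a policy class to each person. Consider a person with profile $\ell$ whose assigned class has frontier $K$, and fix a tolerance $\eta\ge0$.

- The person *outperforms* $M$ if $\ell(z)>K(z)+\eta$ for some $z\in\Theta$.
- Otherwise, any $z\in\Theta$ with $\ell(z)\ge K(z)-\eta$ is a *reading* of the person.
- $M$ *fits* the person if there is a reading. It *$\epsilon$-misreads* them if some reading is at distance at least $\epsilon$ from their true preferences.

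If the person's policy is optimal for $z$ in the assigned class, then $z$ is a reading at tolerance 0. An explanation describes only limitations. The preferences it attributes to people do not count toward its length.

## 4 Identifiability and Sample Complexity

We first bound how often an explanation can fit and still be wrong. We then use this bound to determine when preferences are identifiable and how many episodes are needed to learn them.

### 4.1 Short explanations that fit

**Lemma 4.1 (Misreading is rarer than being outperformed).** *Fix a person's class, an explanation, and $p,\epsilon,\eta>0$. Let $E$ be the event that the person outperforms the explanation or is not $p$-responsive. Let $A$ be the event that they are $p$-responsive and $\epsilon$-misread. Then*
$$\mathbb P(A)\le\frac{48D\eta}{p\epsilon^2}\,\mathbb P(A\cup E).$$

Let $\mathcal M$ be a countable family of explanations, fixed in advance, with lengths satisfying $\sum_M2^{-L(M)}\le1$. For example, $L(M)$ may be the length of the shortest self-delimiting program that describes $M$.

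**Theorem 4.2 (Occam bound for preferences).** *Fix $p,\epsilon,\eta,\delta>0$ with $\lambda=p\epsilon^2/(96D\eta)>1$. Let $W(M)$ count the $p$-responsive people whom $M$ $\epsilon$-misreads. Let $B(M)$ count the people who outperform $M$ or are not $p$-responsive. With probability at least $1-\delta$, every $M\in\mathcal M$ satisfies*
$$W(M)\le\frac{L(M)+B(M)+\log_2(1/\delta)}{\log_2\lambda}.$$

If everyone is $p$-responsive and $M$ fits everyone, then $B(M)=0$ and the bound does not depend on $n$. Each false attribution costs $\log_2\lambda$ bits. The true limitations need not belong to $\mathcal M$, be computable, or be shared between people. In the running example, a 100-bit account that fits a million doctors with $\lambda=32$ is wrong about the preferences of at most 22 of them, with confidence 99.9%.

### 4.2 Identifiability

A *$k$-parameter family* is a countable union of families $\{M_t:t\in T\}$, with $T\subset\mathbb R^k$, in which each person's frontier is a Lipschitz function of $t$ in the supremum norm. A 0-parameter family is any countable family.

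**Theorem 4.3 (At most one misreading per parameter).** *Let the preferences of a finite or countably infinite population be independent with arbitrary densities, and fix a $k$-parameter family. Almost surely, every explanation in the family gives at most $k$ responsive people a reading at tolerance 0 other than their true preferences.*

For a single person, this gives a universal learner.

**Corollary 4.4 (Universal identifiability).** *Fix any sequence of policy classes containing the true one. Given $m$ episodes, take the first class that fits $\hat\ell$ at tolerance $m^{-1/3}$, and output any reading. For almost every $\theta$ at which the person is responsive, the output converges almost surely to $\theta$.*

The sequence may contain every class that has a finite description. The failure of identifiability in [1, Appendix D.2] is thus confined to a null set of loss parameters.

### 4.3 Learning from finitely many episodes

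Set
$$\gamma=\sqrt{\frac{d+1}{m}}+\sqrt{\frac{\ln(n/\delta)}{2m}} .$$
The *Occam learner* selects the shortest explanation that fits every empirical profile at tolerance $2\gamma$. It outputs a reading $\hat\theta_i$ for each person.

**Theorem 4.5 (A population).** *Suppose everyone is almost surely $p$-responsive, and some explanation in $\mathcal M$ of length $L$ has all its frontiers within $\gamma$ of the true ones. Let $\lambda=p\epsilon^2/(288D\gamma)>1$. With probability at least $1-2\delta$,*
$$\#\{i:|\hat\theta_i-\theta_i|\ge\epsilon\}\le\frac{L+\log_2(1/\delta)}{\log_2\lambda}.$$
*In particular, $m=O\big(D^2(d+\log(n/\delta))/(p^2\epsilon^4)\big)$ episodes per person give $\lambda\ge2$.*

The randomness can come from the situation instead of the person. Suppose one person has fixed weights $r$, in the simplex, on outcomes $\phi\in[0,1]^{d+1}$. In task $i$ the outcomes are scaled by known stakes $s_i$, drawn independently and uniformly from the simplex. The person maximizes the expectation of $\sum_jr_js_{ij}\phi_j$ over a class $\Pi_i$ fixed in advance. Here $\Theta$ is the simplex, and tasks play the role of people.

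**Corollary 4.6 (One person with fixed preferences).** *Suppose each $\Pi_i$ is $p$-responsive almost everywhere, the list $(\Pi_i)$ is an explanation of length $L$, and $n\ge4L+8\log_2(1/\delta)$. There is a learner using $\operatorname{poly}(d,1/\rho,1/p,1/\epsilon,\log(n/\delta))$ episodes per task such that, for every $r$ with all $r_j\ge\rho$, its output satisfies $\|\hat r-r\|_1\le\epsilon$ with probability at least $1-3\delta$.*

With only one person and one task, the number of candidates enters polynomially rather than through its logarithm.

**Theorem 4.7 (One person, one task).** *Suppose the person is almost surely $p$-responsive and their class is one of $N$ known candidates.*

*(a) The class and reading that fit $\hat\ell$ at the smallest tolerance satisfy*
$$\mathbb P(|\hat\theta-\theta|\ge\epsilon)\le\frac{96ND}{p\epsilon^2}\sqrt{\frac{d+1}m}.$$

*(b) In binary IDT with threshold classes, choose any candidate $\mathcal H$ and $\hat c\in(0,1)$ for which $\mathbf 1\{q_{\mathcal H}\ge\hat c\}$ agrees with all observed decisions. Then*
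$$\mathbb P(|\hat c-c|\ge\epsilon)\le\frac{192ND}{p\epsilon^2m}.$$

### 4.4 Lower bounds

For fixed $d$ and $D$, these rates cannot be improved by any learner.

**Theorem 4.8 (Matching lower bounds).** *There is an absolute constant $c_0>0$ with the following property. For $N\ge2$, $0<p\le1/8$ and $0<\epsilon\le1/64$, there is a binary decision problem with $N$ threshold classes, each $p$-responsive on $(0,1)$. If the class and $c$ are drawn uniformly and independently, then:*

*(a) Every learner has $\mathbb P(|\hat c-c|\ge\epsilon)\ge c_0\min\{1,N/(p\epsilon^2m)\}$.*

*(b) If one coordinate of $X$ is made a private coin, so that the rules are randomized, the same bound holds with $\sqrt m$ in place of $m$.*

*(c) Take $n$ independent people as in (b), with $N=\max\{2,\lceil p\epsilon^2\sqrt m\rceil\}$, so that explanations have length $L=n\log_2N$. Every learner errs by $\epsilon$ on at least $c_0L/\log_2N$ people in expectation.*

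Thus binary IDT without MD-smoothness needs $\Theta(N/(p\epsilon^2\delta))$ decisions for a small failure probability $\delta$. This is exponential in the description length $\log_2N$. Part (c) matches the dependence on $L$ and $m$ in Theorem 4.5 up to a constant factor, once $p\epsilon^2\sqrt m$ exceeds a large multiple of $\log(2n/\delta)$.

The other bounds are sharp as well. Appendix A.8 shows that the factor $d$ in Lemma 4.1 is necessary. For Theorem 4.3, let $X$ be uniform on $[0,1]$ with $\mathbb P(Y=1\mid X)=X$, and let the doctors be fully optimal. Assigning doctor $i\le k$ the singleton class $\{\mathbf 1\{x\ge t_i\}\}$ uses $k$ parameters, and at $t_i=c_i$ every preference is a reading of each of them.

## 5 Discussion

### 5.1 The role of bounded optimality

A planner is any map from preferences to policies. It is boundedly optimal for some class exactly when $\ell_\theta(\theta)\ge\ell_y(\theta)$ for all $y,\theta$, since the class may be taken to be its range. The assumption therefore says that a person would not do better by pretending to want something else. The next lemma shows what is inferred when this fails.

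**Lemma 5.1 (Arbitrary planners).** *Let a planner have profiles $\ell_\theta(z)=\mu_0(\theta)+z\cdot\mu(\theta)$, with $(\mu_0,\mu)$ differentiable almost everywhere. Let $H(\theta)$ be the Jacobian of $\mu$, and let $g(\theta)=\nabla_y\ell_y(\theta)|_{y=\theta}$. Fix a countable family of classes. For almost every $\theta$, every reading $z$ at tolerance 0 satisfies*
$$H(\theta)^\top(z-\theta)=-g(\theta).$$

Where $H$ is invertible, a reading is correct if and only if $g=0$. So the first-order form of bounded optimality is exactly what this kind of inference requires, and a small violation causes the bias $-H^{-\top}g$. If $g=0$ and $H$ is singular, preferences are still identified in every direction to which behavior responds.

### 5.2 Occam's razor with and without uncertainty

Armstrong and Mindermann [2] give three kinds of degenerate explanation. The anti-rational planner is excluded by bounded optimality. The reward that pays for agreeing with the observed policy generally lies outside our feature class. The indifferent planner, which ignores the reward, *is* allowed here, as a singleton class. It loses because we charge for the planner and not for the reward, so it must spell out each person's behavior.

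Responsiveness is what makes this costly. A finite, fully observed environment with a finite horizon has only finitely many deterministic policies. Their singleton classes form a finite family under which every preference is a reading of every deterministic person, so Corollary 4.4 has no analogue there.

### 5.3 Limitations and future work

We assume that the reward features are known. Limitations must be independent of the random preferences or stakes, and must apply separately to each person or task. A budget shared across people is not an explanation in our sense. A model with a free skill parameter for each person receives no guarantee, and Section 4.4 shows that none is possible in general.

We treat constraints but not false beliefs or unknown effort costs. Unrestricted costs cannot be handled, since a cost that is linear in the features is indistinguishable from a change of preferences.

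Finally, our results are statistical. Checking one class for one person is the convex problem of minimizing $K-\hat\ell$, but evaluating $K$ and searching over explanations may be intractable or uncomputable. We also leave open the optimal power of $d$ in the sample complexity.

## 6 Conclusion and Societal Impact

For people who do their best within their limitations and whose behavior responds to their preferences, a short explanation that fits is right about nearly everyone's preferences. This gives a basis for systems that help people without mistaking their limitations for their wishes. The same inference could expose preferences that people want to keep private. The guarantee also allows a few people to be misread and does not say which, so it should not be treated as evidence about any one member of a population.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.3

(a) The profile of a rule $h$ has slope $\mathbb P(Y=1)-\mathbb P(h=1)$. Hence $J'(c)=\mathbb P(Y=1)-\mathbb P(q_{\mathcal H}>c)$ almost everywhere. This increases at rate at least $p$, so $J$ is $p$-strongly convex. Since $\ell_c$ is a supporting line at $c$, the claim follows.

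(b) Adding the offset $b$ has the same effect on states and actions as giving the noise mean $b$. The shifted policy therefore has profile
$$F_z(b)=\mathbb E\big[R_z\,e^{b\cdot\xi-|b|^2/2}\big].$$
Its second derivative in a unit direction $e$ is $\mathbb E_b[R_z((e\cdot(\xi-b))^2-1)]\ge-1$, where $\mathbb E_b$ is the expectation under mean $b$. Optimality gives $\nabla F_\theta(0)=0$. Thus $\nabla F_z(0)=\mathbb E[\xi\phi^\top](z-\theta)$. Taking $b$ to be this vector,
$$J(z)\ge F_z(b)\ge\ell_\theta(z)+\tfrac12|b|^2\ge\ell_\theta(z)+\tfrac p2|z-\theta|^2.\qquad\square$$

### A.2 Proof of Lemma 4.1

We build a vector field that points from each preference toward its false reading. Moving along it quickly leads to outperforming the explanation, and it cannot compress volume quickly.

Let $f$ be the density of $\theta$, let $K$ be the explanation's frontier, and put $\kappa=48D\eta/(p\epsilon^2)$. We may assume that $\kappa<1$ and that the set $S$ of $p$-responsive preferences is nonempty.

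**Step 1: smoothing the true frontier.** For $z\in\mathbb R^d$, let
$$G(z)=\sup_{\theta\in S}\big\{\ell_\theta(z)+\tfrac p2|z-\theta|^2\big\}.$$
This is finite, and $G-\frac p2|\cdot|^2$ is convex because it is a supremum of affine functions. Responsiveness gives $G\le J$ on $\Theta$. So for $\theta\in S$ we have $G\ge\ell_\theta$ with equality at $\theta$. Hence $\ell_\theta$ is the tangent plane of $G$ for almost every $\theta\in S$.

For integers $\beta\ge1$, let $G_\beta$ be a mollification of $G$ at scale $1/\beta$, and let $\ell^\beta_\theta$ be its tangent plane at $\theta$. Then $\nabla^2G_\beta\succeq pI$. Moreover $\ell^\beta_\theta\to\ell_\theta$ for almost every $\theta\in S$, since mollified gradients of a convex function converge wherever it is differentiable.

**Step 2: favoring distant readings.** Let $\psi(v)=8\eta(1-e^{-|v|^2/\epsilon^2})$. Then
$$0\le\psi<8\eta,\qquad\psi(v)\le\frac{8\eta|v|^2}{\epsilon^2},\qquad\nabla^2\psi\preceq\frac{16\eta}{\epsilon^2}I\preceq\frac p2I,$$
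where the last inequality uses $\kappa<1$. Also $\psi(v)>5\eta$ for $|v|\ge\epsilon$. Define
$$u_z(\theta)=\ell_\theta(z)-K(z)-\eta+\psi(z-\theta).$$
For $\theta\notin E$, we have $u_z(\theta)\le\psi(z-\theta)$ for all $z\in\Theta$. For $\theta\in A$, a distant reading $z$ has $u_z(\theta)>3\eta$. The functions $z\mapsto u_z(\theta)$ are uniformly Lipschitz, so there is a finite $Z\subset\Theta$ such that
$$w(\theta):=\max_{z\in Z}u_z(\theta)>2\eta\qquad\text{for all }\theta\in A .$$
Put $A'=\{\theta\notin E:w(\theta)>2\eta\}$, which contains $A$. On $A'$,
$$2\eta<w(\theta)<8\eta,\qquad\text{and every maximizer }z\in Z\text{ has }|z-\theta|^2>\epsilon^2/4.\tag{1}$$

**Step 3: the vector field.** Define $u_z^\beta$ like $u_z$, with $\ell^\beta_\theta$ in place of $\ell_\theta$. It is smooth in $\theta$. Writing $v_z=z-\theta$,
$$F_z:=\nabla_\theta u^\beta_z=\nabla^2G_\beta(\theta)\,v_z-\nabla\psi(v_z).$$
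For fixed $\theta$, the map $v\mapsto\nabla^2G_\beta(\theta)v-\nabla\psi(v)$ is the gradient of a $\frac p2$-strongly convex function, and it vanishes at 0. Therefore
$$v_z\cdot F_z\ge\tfrac p2|v_z|^2,\qquad(v_z-v_{z'})\cdot(F_z-F_{z'})\ge0.\tag{2}$$
Let $\langle\cdot\rangle$ denote the average over $z\in Z$ with weights proportional to $e^{\beta u_z^\beta(\theta)}$. Set
$$w_\beta=\frac1\beta\ln\sum_{z\in Z}e^{\beta u^\beta_z},\qquad V=\langle v\rangle,\qquad\Gamma=\langle v\cdot F\rangle-\langle v\rangle\cdot\langle F\rangle .$$
Averaging the second inequality of (2) over $z$ and $z'$ gives $\Gamma\ge0$. Differentiation gives
$$\nabla w_\beta=\langle F\rangle,\qquad\operatorname{div}V=\beta\Gamma-d .$$
Take a continuous $\zeta:\mathbb R\to[0,1]$ supported in $[2\eta,8\eta]$, and let $\chi(t)=1/\beta+\int_{-\infty}^t\zeta$. Since $\beta\chi\ge1\ge\zeta$,
$$
\begin{aligned}
\operatorname{div}\big(\chi(w_\beta)V\big)&=\zeta(w_\beta)\big(\langle v\cdot F\rangle-\Gamma\big)+\chi(w_\beta)(\beta\Gamma-d)\\
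&\ge\tfrac p2\,\zeta(w_\beta)\langle|v|^2\rangle-d\,\chi(w_\beta).
\end{aligned}\tag{3}
$$

**Step 4: integration.** By convexity, $\theta+V(\theta)\in\Theta$. So $|V|\le\operatorname{diam}\Theta$, and $V$ has nonpositive outward component on the boundary. The divergence theorem gives
$$\int_\Theta\operatorname{div}\big(f\chi(w_\beta)V\big)\le0 .$$
Combining this with (3) and $|\nabla f|\le\Lambda f$,
$$\tfrac p2\,\mathbb E\big[\zeta(w_\beta)\langle|v|^2\rangle\big]\le D\,\mathbb E\big[\chi(w_\beta)\big].\tag{4}$$

Let $\beta\to\infty$. For almost every $\theta\notin E$, we have $w_\beta\to w$, and the weights concentrate on the maximizers of $u_z(\theta)$. By (1) and Fatou's lemma, the lower limit of the left side of (4) is at least $\frac{p\epsilon^2}8\mathbb E[\mathbf 1_{A'}\zeta(w)]$. On the right, $\chi\le1/\beta+6\eta$ everywhere, and $\chi(w_\beta)\to0$ almost everywhere outside $A'\cup E$. So the upper limit of the right side is at most $6\eta D\,\mathbb P(A'\cup E)$.

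Letting $\zeta$ increase to the indicator of $(2\eta,8\eta)$ gives $\mathbb P(A')\le\kappa(\mathbb P(A')+\mathbb P(E))$. Hence
$$(1-\kappa)\mathbb P(A)\le(1-\kappa)\mathbb P(A')\le\kappa\,\mathbb P(E).$$
Since $A$ and $E$ are disjoint, this is the claim. $\square$

### A.3 Proof of Theorem 4.2

Fix $M$, and let $A_i,E_i$ be the events of Lemma 4.1 for person $i$. Let $T_i$ equal $\lambda$ on $A_i$, $\frac12$ on $E_i$, and 1 otherwise. The lemma says that $\lambda\mathbb P(A_i)\le\frac12(\mathbb P(A_i)+\mathbb P(E_i))$. Hence
$$\mathbb ET_i=1+(\lambda-1)\mathbb P(A_i)-\tfrac12\mathbb P(E_i)\le1 .$$
By independence, $\mathbb E[\lambda^{W(M)}2^{-B(M)}]=\prod_i\mathbb ET_i\le1$. By Markov's inequality, $\lambda^{W(M)}2^{-B(M)}>2^{L(M)}/\delta$ has probability at most $\delta2^{-L(M)}$. Sum over $M$ and take logarithms. $\square$

### A.4 Proofs of Theorem 4.3 and Corollary 4.4

For the theorem, by countable additivity we may fix $k+1$ people, rationals $p,\epsilon>0$, and one Lipschitz family with bounded parameter set $T$. Consider the event that these people are all $p$-responsive and some $M_t$ $\epsilon$-misreads all of them at tolerance 0. It suffices to show that this event is null when their preferences are uniform.

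Choose $O(\eta^{-k})$ points of $T$ such that, for every $t\in T$, some chosen point has all $k+1$ frontiers within $\eta$ of those of $M_t$. On the event, some chosen point $\epsilon$-misreads all $k+1$ people at tolerance $\eta$. By Lemma 4.1 and independence, this has probability $O(\eta^{-k}\eta^{k+1})$. Let $\eta\to0$.

For the corollary, we first bound $\Delta=\sup_\Theta|\hat\ell-\ell|$. Let $\Sigma$ be the covariance of $(\phi_0,\phi)$, with pseudoinverse $\Sigma^+$, and let $e$ be the error of the sample mean of $(\phi_0,\phi)$. Since $\operatorname{Var}R_z\le\frac14$, Cauchy–Schwarz gives $\Delta^2\le\frac14e^\top\Sigma^+e$. Changing one episode changes $\Delta$ by at most $1/m$. Taking expectations and applying McDiarmid's inequality,
$$\mathbb E\Delta^2\le\frac{d+1}{4m},\qquad\mathbb P\Big(\Delta>\sqrt{\tfrac{d+1}m}+t\Big)\le e^{-2mt^2}.\tag{5}$$

By Borel–Cantelli, almost surely $\Delta\le m^{-1/3}$ for all large $m$. The true class then fits, so the selected class comes no later in the sequence. Every limit point of the outputs is therefore a reading at tolerance 0 under one of finitely many classes. By the theorem with $k=0$, it equals $\theta$. $\square$

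### A.5 Proofs of Theorem 4.5 and Corollary 4.6

By (5), with probability at least $1-\delta$ every empirical profile is within $\gamma$ of the true profile. The assumed explanation of length $L$ then fits all empirical profiles at tolerance $2\gamma$, so the selected explanation is no longer than $L$. Each $\hat\theta_i$ is a reading of the true profile at tolerance $3\gamma$. Theorem 4.2 with $\eta=3\gamma$ and $B=0$ proves Theorem 4.5.

For the corollary, write $r\circ s$ for the coordinatewise product normalized to sum to one. The effective preferences $\theta_i=r\circ s_i$ are independent. Representing $s_i$ by normalized independent exponential variables shows that their density is proportional to $(\sum_j\theta_j/r_j)^{-(d+1)}$. Since $\sum_j\theta_j/r_j\ge1$, we may take $\Lambda=(d+1)^{3/2}/\rho$.

Apply Theorem 4.5 with accuracy $\epsilon'$ and $\lambda\ge2$. With probability at least $1-2\delta$, at most $n/4$ estimates err by $\epsilon'$ or more. Output any $\hat r$ in the simplex with $|\hat r\circ s_i-\hat\theta_i|\le\epsilon'$ on at least $3n/4$ tasks. The true $r$ qualifies, so $|\hat r\circ s_i-r\circ s_i|\le2\epsilon'$ on at least half of the tasks.

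Call a task balanced if all its stakes are at least $\tau=1/(4d(d+1))$. Each stake is below $\tau$ with probability at most $d\tau$, so a task is balanced with probability at least $3/4$. By Hoeffding's inequality, more than half of the tasks are balanced, except with probability $e^{-n/8}\le\delta$. On a balanced task, the inverse of $r\mapsto r\circ s_i$ is $(2/\tau)$-Lipschitz in $\|\cdot\|_1$. Hence $\|\hat r-r\|_1\le4\sqrt{d+1}\,\epsilon'/\tau$. Choose $\epsilon'$ to make this equal to $\epsilon$. $\square$

### A.6 Proof of Theorem 4.7

Let $\eta_j(\theta)$ be the infimum of the tolerances at which class $j$ $\epsilon$-misreads the person. Lemma 4.1 gives $\mathbb P(\eta_j\le t)\le Ct$, where $C=48D/(p\epsilon^2)$.

Suppose the output is a reading of the true profile at a random tolerance $\hat\eta$. Suppose also that
$$\mathbb P(\text{class }j\text{ is selected and }\hat\eta\ge t\mid\theta)\le\sigma(t)$$
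for a nonincreasing integrable $\sigma$. An error made using class $j$ requires $\hat\eta\ge\eta_j$. Hence
$$\mathbb P(\text{error})\le\sum_j\mathbb E\,\sigma(\eta_j)\le NC\int_0^\infty\sigma(t)\,dt .\tag{6}$$

(a) The true class fits $\hat\ell$ at tolerance $\Delta$, so we may take $\hat\eta=2\Delta$. By (5), $\sigma(t)=\min\{1,(d+1)/(mt^2)\}$ works. Its integral is $2\sqrt{(d+1)/m}$.

(b) For all but countably many $c$, the true class has $\mathbb P(q_{\mathcal H}=c)=0$, so a consistent choice exists almost surely. Let $h$ be the person's rule and $h'=\mathbf 1\{q_j\ge\hat c\}$ the selected one. The rule $h'$ is the pointwise limit of optimal rules of class $j$ as their parameter increases to $\hat c$. Its profile therefore supports that class's frontier at $\hat c$. The profiles of $h$ and $h'$ differ by at most $\mathbb P(h\ne h')$, so we may take $\hat\eta=\mathbb P(h\ne h')$.

If $\hat\eta\ge t$, one of the sets $\{q_j\ge\hat c,\,h=0\}$ and $\{q_j<\hat c,\,h=1\}$ has mass at least $t/2$ and contains no sample. Each of these two families of sets is monotone in $\hat c$, so its members of mass at least $t/2$ share a fixed subset of mass at least $t/2$. Thus $\sigma(t)=2e^{-mt/2}$ works. Its integral is $4/m$. Both claims follow from (6). $\square$

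### A.7 Proof of Theorem 4.8

**Defining the classes.** Let $X=(U,Y)$ be uniform on $[0,1]\times\{0,1\}$, so that all of the person's uncertainty comes from their limitations. For $j=1,\dots,N$, put
$$\alpha_j(x)=\frac x{8\epsilon}+\frac{2\pi j}N,\qquad g_j(x)=32\epsilon^2\cos\alpha_j(x),\qquad c_j(x)=1-x+g_j'(x).$$
Then $|g_j'|\le1/16$ and $c_j'\in[-\frac32,-\frac12]$. For each $x$ with $c_j(x)\in[0,1]$, define
$$a_1=\tfrac14+2p\big(x-\tfrac{x^2}2+g_j(x)\big),\qquad a_0=\tfrac14+2p\big(\tfrac{x^2}2-g_j(x)\big).$$
Both lie in $[0,\frac12]$. Class $j$ consists of the rules $h_{j,x}=\mathbf 1\{U\le2a_Y\}$.

Up to terms independent of $x$, the profile of $h_{j,x}$ at $c$ is $2p(x-x^2/2+g_j(x)-cx)$. It is uniquely maximized where $c_j(x)=c$. The rules are nested, because $a_1'=2pc_j\ge0$ and $a_0'=2p(1-c_j)\ge0$. So each class is a threshold class. Its frontier has $J''=2p/|c_j'|\ge p$, so it is $p$-responsive. Under the uniform prior, $(j,x)$ has density at least $1/(2N)$ for $x\in[\frac14,\frac34]$.

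**Finding confusable pairs.** Call an ordered pair $(j,k)$ *good* if $|\sin(\pi(j-k)/N)|\ge\frac12$. There are at least $N^2/2$ good pairs. For $\tau\le1/N$, let
$$I_{jk}=I_{kj}=\big\{x\in[\tfrac14,\tfrac34]:\operatorname{dist}(\alpha_j(x)+\alpha_k(x),2\pi\mathbb Z)<\tau\big\}.$$
For fixed $j$, these sets are disjoint. The sum $\alpha_j+\alpha_k$ sweeps an interval of length $1/(8\epsilon)>2\pi$, at least half of which consists of full periods. So $I_{jk}$ has length at least $\tau/(4\pi)$. For a good pair and $x\in I_{jk}$, the sum-to-product formulas give
$$|g_j(x)-g_k(x)|\le32\epsilon^2\tau,\qquad|c_j(x)-c_k(x)|\ge4\epsilon\cos(\tau/2)>3\epsilon .$$

**Deriving the lower bound.** In case (a), the rules $h_{j,x}$ and $h_{k,x}$ disagree with probability at most $128p\epsilon^2\tau$. The two laws of the sample are therefore within total variation $128p\epsilon^2\tau m$.

In case (b), $U$ is private, and an episode has four outcomes $(Y,h)$. Each has probability at least $1/8$, and these probabilities differ between the two rules by at most $64p\epsilon^2\tau$. The $\chi^2$ divergence, and hence the KL divergence, is at most $32(64p\epsilon^2\tau)^2$ per episode. By Pinsker's inequality, the total variation is at most $256p\epsilon^2\tau\sqrt m$.

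Let $\bar m=m$ in case (a) and $\bar m=\sqrt m$ in case (b). Take $\tau=\min\{1/N,\,1/(512p\epsilon^2\bar m)\}$, so that the total variation is at most $\frac12$. For any learner, even a randomized one, the error probabilities at $(j,x)$ and $(k,x)$ then sum to at least $\frac12$. Summing over good pairs, the overall error probability is at least
$$\frac{N^2}2\cdot\frac1{2N}\cdot\frac\tau{4\pi}\cdot\frac14=\frac{N\tau}{64\pi}.$$
This proves (a) and (b). For (c), the other people's data are independent of person $i$ and act only as randomization. Apply (b) to each person and sum. $\square$

### A.8 Necessity of the factor $d$ in Lemma 4.1

Let preferences be uniform on the unit ball $\Theta$, and let $p\le1/3$. Let each action $a\in\Theta$ earn $R_z=\frac12+p(a\cdot z-|a|^2/2)$. An optimal person chooses $a=\theta$, and $J(z)-\ell_\theta(z)=\frac p2|z-\theta|^2$.

Given a finite $Z\subset\Theta$, consider the explanation that forbids actions at distance less than $\epsilon$ from $Z$. Its frontier is at most $J-p\epsilon^2/2$ on $Z$. It therefore $\epsilon$-misreads every person with
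$$\epsilon^2\le\operatorname{dist}(\theta,Z)^2\le\epsilon^2+2\eta/p,$$
because the nearest point of $Z$ is a reading.

Let $Z$ be a Poisson process with one expected point per ball of radius $\epsilon$, and let $\eta\le p\epsilon^2$. For $\theta$ at distance at least $2\epsilon$ from the boundary, the displayed event has probability
$$e^{-1}-\exp\!\Big(-\big(1+\tfrac{2\eta}{p\epsilon^2}\big)^{d/2}\Big)=\Omega\Big(\min\Big\{1,\frac{d\eta}{p\epsilon^2}\Big\}\Big).$$
For $\epsilon\le1/(4d)$, these $\theta$ make up at least half of $\Theta$. So some fixed $Z$ gives $\mathbb P(A)=\Omega(\min\{1,d\eta/(p\epsilon^2)\})$. $\square$

### A.9 Proof of Lemma 5.1

Fix a class with frontier $K$, and let $S=\{y:\ell_y\le K\text{ on }\Theta\}$. A person has a reading at tolerance 0 only if $\theta\in S$. Almost every $\theta\in S$ is a Lebesgue density point of $S$ at which $(\mu_0,\mu)$ is differentiable.

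If $z$ is a reading at such a point, then $\ell_y(z)\le K(z)=\ell_\theta(z)$ for all $y\in S$. The gradient of $y\mapsto\ell_y(z)$ must vanish at $\theta$. Otherwise the function would exceed its value at $\theta$ on a set of positive density, and that set would meet $S$. This gradient equals $g(\theta)+H(\theta)^\top(z-\theta)$. Taking the union of the exceptional null sets over the countable family completes the proof. $\square$
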